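# Factor analysis without gene labels, with application to gene set enrichment curves

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kolmogorov–Smirnov enrichment curve of a gene set records where its genes fall in an individual's ranking, but not which gene falls where. We determine what such curves reveal when the genes follow a $K$-factor model. In the standardized Gaussian model, all functional principal components of the unweighted curve together see at most one factor direction, and regression on them assigns effects to null gene sets. Nevertheless, for generic loadings the calibrated curves determine all $K$ factors, although the distributions of the loadings, the factors and the noise are unknown. The factors are polynomials in $2K+1$ moments of the curve, and these polynomials form the null space of an explicit matrix. With $m$ genes per set, the resulting spectral estimator attains the rate $m^{-1/2}$ of an oracle who knows every label and loading. It also applies when the loadings are redrawn for every individual, where ordinary factor analysis fails. In that case, gene sets of bounded size suffice for consistent selection and root-$n$ estimation of direct effects.

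## Introduction

Gene set variation analysis (GSVA)[1] assigns a Kolmogorov–Smirnov (KS) curve to each individual and gene set, and reduces the curve to one enrichment score. Yang[2] argued that this reduction wastes information and that marginal scores confuse direct effects with correlation between sets. The remedy proposed there, factor-augmented group effect selection (FAGES), regresses the outcome on a few functional principal components (FPCs) of each curve. Its theory assumes that the curves themselves obey a linear factor model. This leaves a more basic question open. If the *genes* of a pathway are driven by several latent factors, do the curves retain those factors, and can their direct effects be recovered?

The question is one of tomography. Regard each gene as a point whose coordinates are its idiosyncratic term and its loadings. An individual's curve describes a one-dimensional projection of this cloud, in a direction given by that individual's factors. Both the cloud and the directions are unknown.

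Several special cases have been studied. Beran and Hall[3] recover a coefficient distribution from moments when the directions are observed. Shuffled regression[4,5,6] recovers a direction when the design is observed, in [5,6] through power sums. When both are unknown, Basu and Bresler[7] proved uniqueness by moments for planar objects and unit directions, and [8,9] give reconstruction methods for uniformly distributed viewing directions. Unlabeled principal component analysis (PCA)[10] is closest to our setting. It proves uniqueness for a generic noiseless low-rank matrix with permuted columns, while its practical algorithm relies on part of the data being unpermuted. We know of no earlier estimator that allows any number of factors, non-vanishing noise of unknown law, an unknown factor distribution and the loss of all labels.

We propose such an estimator, tomographic factor analysis (TFA). We first show that products of $2K+1$ moments of the curve generically span all polynomials in the factors of a sufficiently high degree $d$. The factors are then characterized as the centered functions that raise degree by only one under multiplication. This is a linear condition, so three eigendecompositions solve it. We establish exact identification, the oracle rate for the factors, and consistent selection and estimation of direct effects. We also show why FPCs cannot replace this construction.

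The device of dividing one function space by another through linear algebra comes from computational algebraic geometry[11]. Our genericity proof uses the classical dimension count and embedding criterion[12], and the analysis of FPCs uses the Hermite expansion for correlated normal scores, as in Efron[13].

## Materials and Methods

### Notation

Let $\mathcal P_t$ be the space of real polynomials of degree at most $t$ on $\mathbb R^K$, with dimension $N_t=\binom{K+t}{K}$. For $s\in\mathbb R^R$ and a multi-index $a$, write $s^a=\prod_r s_r^{a_r}$, and call $w(a)=\sum_r ra_r$ the *weight* of this monomial. The vector $\phi_t(s)$ lists the monomials of weight at most $t$, including $1$. The standard normal distribution function is $\Phi$, and $H_r$ are its monic Hermite polynomials. Constants $c,C$ may change from line to line.

### Background

#### Enrichment curves

Individual $i\le n$ has expression levels $Z_{i1},\dots,Z_{ip}$ without ties. Let $g_i(h)$ be the gene in position $h$ of their increasing order. For disjoint gene sets $\mathcal M_1,\dots,\mathcal M_J$ of sizes $m_j$, and weights $v_h\ge0$, the KS curve is

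$$
X_{ij}(l)=\frac{\sum_{h\le l}v_h\mathbf 1\{g_i(h)\in\mathcal M_j\}}{\sum_{h\le p}v_h\mathbf 1\{g_i(h)\in\mathcal M_j\}}-\frac{\sum_{h\le l}\mathbf 1\{g_i(h)\notin\mathcal M_j\}}{p-m_j}.\tag{1}
$$

The walk steps down exactly at the genes outside $\mathcal M_j$. It is therefore equivalent to the set of positions that $\mathcal M_j$ occupies.

A *calibration* assigns an expression value to each position. It turns the curve into an unordered list $\{\hat Z_{ig}:g\in\mathcal M_j\}$. Calibration by the individual's sorted expression levels is exact and uses no gene labels. Proposition 1 gives a calibration that uses ranks alone.

#### Factor model for the genes

We assume

$$
Z_{ig}=e_{ig}+\lambda_{ig}^\top F_{ij},\qquad g\in\mathcal M_j,\tag{2}
$$

where $F_{ij}\in\mathbb R^K$ and the pairs $(e_{ig},\lambda_{ig})$ are independent of the factors. The law of a pair may depend on $g$ but not on $i$. Let $\mu_j$ be the average of these laws over $\mathcal M_j$.

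The usual factor model has fixed loadings $\lambda_{ig}=\lambda_g$. In the *exchangeable case*, all pairs are independent and those in $\mathcal M_j$ have law $\mu_j$. This describes a pathway that acts through different genes in different individuals. All its genes then have the same covariance with the factors, so PCA sees at most one factor direction even when labels are available.

We consider two specifications.

- **Model R (raw expression).** Here $e=\alpha+\varepsilon$. The noise $\varepsilon$ is independent of the baseline $\alpha$ and the loading $\lambda$, and has an unknown law common to the set. Taking $\varepsilon=0$ and $\alpha$ random leaves $\mu_j$ unrestricted.
- **Model S (standardized expression).** Here $\|\lambda\|<1$ and $e=(1-\|\lambda\|^2)^{1/2}\varepsilon$, with $\varepsilon$ standard normal and independent of $\lambda$. A Gaussian copula factor model takes this form when each gene is put on the normal scale. This idealizes the gene-wise normalization in GSVA.

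### Statistical methodology of TFA

#### Representation

Fix a gene set, drop $j$, and suppose that $\mu$ has all moments. The *population curve* of an individual with factor $f$ is the law of $e+\lambda^\top f$ under $\mu$. It is the expected empirical distribution of the genes in the set. Its moments

$$
P_r(f)=\int(e+\lambda^\top f)^r\,d\mu\tag{3}
$$

are unknown polynomials with $P_r\in\mathcal P_r$. Put $P=(P_1,\dots,P_R)$, so that $P^a\in\mathcal P_{w(a)}$.

**Definition.** For $d\ge2$, the law $\mu$ and its tuple $P$ are *$(R,d)$-regular* if

$$
\operatorname{span}\{P^a:w(a)\le t\}=\mathcal P_t\qquad\text{for }t=d\text{ and }t=d+1.\tag{4}
$$

The curve supplies only one polynomial of each degree. The first theorem says that their products nevertheless fill the whole space.

**Theorem 1 (generic regularity).** *Let $(R,d)$ satisfy one of the following:*

1. *$R=2K+1$ and $d\ge d_0(K)$, for a constant $d_0(K)$ depending only on $K$;*
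2. *$R=2K(K+1)$ and $d\ge R^3/2$;*
3. *$K=2$, $R=5$ and $d\ge7$.*

*Then $\mu$ is $(R,d)$-regular outside the zero set of a nonzero polynomial in the moments of order at most $R$ of $(\alpha,\lambda)$ in Model R, or of $\lambda$ in Model S. If the set has at least $\binom{K+R+1}{R}$ genes, regularity holds for Lebesgue-almost every choice of fixed baselines and loadings.*

#### Estimation and inference

For a multi-index $a$, let $r_1,\dots,r_k$ list each $r$ exactly $a_r$ times. For a set of $m\ge4d$ genes and $w(a)\le4d$, define

$$
\hat u_{i,a}=\frac{(m-k)!}{m!}\sum_{g_1,\dots,g_k\ \mathrm{distinct}}\hat Z_{ig_1}^{r_1}\cdots\hat Z_{ig_k}^{r_k}.\tag{5}
$$

This statistic estimates $P(F_i)^a$. It is symmetric in the genes, so it can be computed from the calibrated curve. Define a linear functional on polynomials in $s$ of weight at most $4d$ by $\mathbb Ms^a=n^{-1}\sum_i\hat u_{i,a}$. TFA has three steps.

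1. For $t=d,d+1$, let the diagonal matrix $D_t$ contain the $N_t$ largest eigenvalues of $G_t=\mathbb M(\phi_t\phi_t^\top)$, with orthonormal eigenvectors $U_t$. Put $W_t=D_t^{-1/2}U_t^\top$, $\psi=W_d\phi_d$ and $\chi=W_{d+1}\phi_{d+1}$.
2. Form
$$
L=(\mathbb M\psi)(\mathbb M\psi)^\top+\mathbb M(\|\psi\|^2\psi\psi^\top)-\sum_{k,l}\mathbb M(\psi_k\chi_l\psi)\,\mathbb M(\psi_k\chi_l\psi)^\top.\tag{6}
$$
3. Let $U$ contain orthonormal eigenvectors for the $K$ smallest eigenvalues of $L$. Set $\hat B=U^\top W_d$ and $\hat F_i=\hat B(\hat u_{i,a})_{w(a)\le d}$.

If some $D_t$ is not positive definite, return zero. Each statistic (5) is a polynomial in finitely many power sums. The cost is therefore $O(nm)$ for fixed $K,R,d$.

**Theorem 2 (exact recovery).** *Let $\mu$ be $(R,d)$-regular. Let $\pi$ be a law on $\mathbb R^K$ with finite moments of order $4d$, mean $\bar f$ and covariance $\Sigma_\pi$. Suppose that no nonzero element of $\mathcal P_{d+2}$ vanishes $\pi$-almost everywhere.*

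*(a) If TFA is run with $\mathbb Ms^a=\int P^a\,d\pi$, then $G_t$ has rank $N_t$, and $L$ is positive semidefinite with nullity $K$. The resulting matrix $B$ satisfies*
$$
B\phi_d(P(f))=O\Sigma_\pi^{-1/2}(f-\bar f)\qquad\text{for all }f\in\mathbb R^K,\tag{7}
$$
*where $O$ is orthogonal.*

*(b) Let $\pi$ be the empirical law of $F_1,\dots,F_n$. Suppose that another model of the form (2), regular or not, has factors $F_i'\in\mathbb R^{K'}$ with $K'\le K$. If its population curves have the same first $R$ moments for every $i$, then $K'=K$ and a single invertible affine map takes every $F_i$ to $F_i'$.*

If the factors are drawn independently from a density, their empirical law almost surely meets the condition once $n\ge N_{d+2}$. For two factors, five moments of the population curves of 55 individuals thus suffice.

For an outcome $y_i$, stack the factors of all sets in $F_i$, and put $\Sigma=\operatorname{var}(F_i)$. Define the direct effects by

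$$
\theta=\Sigma^{-1}\operatorname{cov}(F_i,y_i),\qquad S=\{j:\theta_j\ne0\},\qquad J_0=|S|\ge1.
$$

These are the regression coefficients in a linear model. In a generalized linear model with canonical link and Gaussian factors, Stein's identity makes them a common positive multiple of the regression coefficients.

Apply TFA to each set. Define $\hat\gamma_j=n^{-1}\sum_i\hat F_{ij}y_i$, $\hat\Gamma_{jj}=I_K$, and $\hat\Gamma_{jk}=n^{-1}\sum_i\hat F_{ij}\hat F_{ik}^\top$ for $j\ne k$. We use the Dantzig selector[14] with a corrected Gram matrix[15]:

$$
\tilde\theta\in\arg\min\{\|b\|_1:\|\hat\gamma-\hat\Gamma b\|_\infty\le\omega\},\quad
\hat S=\{j:\|\tilde\theta_j\|>\tau\},\quad
\hat\theta_{\hat S}=\hat\Gamma_{\hat S\hat S}^{-1}\hat\gamma_{\hat S}.\tag{8}
$$

The remaining blocks of $\hat\theta$ are zero.

#### Large sample property

Fix $K,R,d$, put $m=\min_jm_j$, and let $n\to\infty$. We impose five conditions.

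**(A1)** Individuals are independent and identically distributed. The array of pairs $(e_{ig},\lambda_{ig})$ is independent of $(F_i,y_i)$. Each set splits into a bounded number of classes, within each of which the pairs are independent.

**(A2)** For every $k$, the $k$th moments of $|e_{ig}|$, $\|\lambda_{ig}\|$, $\|F_{ij}\|$, $|y_i|$ and $|y_i-F_i^\top\theta|$ are uniformly bounded.

**(A3)** The tuples (3) of all sets lie in a fixed compact set of $(R,d)$-regular tuples. For each $j$, the second-moment matrix of the monomials of degree at most $d+2$ in $F_{ij}$ has smallest eigenvalue at least $c$. Also $\Sigma_{jj}=I_K$ and $\Sigma\succeq cI$.

**(A4)** We have $J\le n^C$ and $m\ge4d$. Either the model is exchangeable, in which case we put $\kappa=0$, or $m\to\infty$, in which case we put $\kappa=1$.

**(A5)** Let $T=1+\max(|Z_{ig}|\vee|\hat Z_{ig}|)$, the maximum being over all individuals and all genes in the sets. For some $\Delta_n\to0$, with probability tending to one,
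$$
T^{4d}\max_j\Big\{\frac1{nm_j}\sum_i\sum_{g\in\mathcal M_j}(\hat Z_{ig}-Z_{ig})^2\Big\}^{1/2}\le\Delta_n.
$$

Condition (A1) allows finite-range dependence among idiosyncratic terms. Condition (A3) makes the hypotheses of Theorem 2 uniform. Condition (A5) holds with $\Delta_n=0$ under exact calibration. It can also be met when each individual's measurements have undergone an unknown increasing transformation.

**Proposition 1 (calibration by ranks).** *Consider Model S with $F_{ij}\sim N(0,I_K)$. Suppose that the $q\ge2$ genes outside the sets are independent standard normal variables, independent of the other genes. Assign the value $\Phi^{-1}\{(k+1)/(q+2)\}$ to a position preceded by $k$ outside genes. This calibration is a function of the curves, and the inequality in (A5) holds with $\Delta_n=(J/q)^{1/2}\log^{2d+2}(np)$.*

Let $\bar F_j$ and $\hat\Sigma_{jj}$ be the sample mean and covariance of the true factors of set $j$, with divisor $n$. Put $b_n=\kappa/m+\Delta_n$ and $\eta_n=(\log n/n)^{1/2}+b_n$.

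**Theorem 3 (factor estimation consistency).** *Under (A1)–(A5), there are orthogonal matrices $O_j$ such that, with $A_j=O_j\hat\Sigma_{jj}^{-1/2}$,*
$$
\max_{j\le J}\frac1n\sum_i\|\hat F_{ij}-A_j(F_{ij}-\bar F_j)\|^2=O_P(m^{-1}+\Delta_n^2).
$$

**Theorem 4 (selection and estimation of direct effects).** *Assume (A1)–(A5), $\sqrt{J_0}\,\eta_n=o(\omega)$, $\sqrt{J_0}\,\omega=o(\tau)$ and $\min_{j\in S}\|\theta_j\|\ge3\tau$. Then $\Pr(\hat S=S)\to1$. If also $J_0$ is bounded, then for $j\in S$,*
$$
\hat\theta_j-A_j^{-\top}\hat\theta_j^{\rm or}=O_P\{(nm)^{-1/2}+b_n\},\tag{9}
$$
*where $\hat\theta^{\rm or}$ is the least squares estimator based on an intercept and the true factors of the true sets.*

The norm $\|A_j^{-\top}\hat\theta_j^{\rm or}\|$ is the averaged group effect of [2], computed from the true centered factors. Thus $\|\hat\theta_j\|$ estimates that effect.

Suppose that $\Delta_n=o(n^{-1/2})$. In the exchangeable case, (9) gives root-$n$ estimation with bounded $m$, and first-order equivalence to the oracle whenever $m\to\infty$. With fixed loadings, equivalence holds when $\sqrt n/m\to0$. This is the condition that Bai and Ng[16] use for *labeled* data.

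## Results

We give two analytic comparisons.

### Example 1: Functional principal components

Take constant weights in (1) and let $q\to\infty$ in Proposition 1. The curve, rescaled to $[0,1]$, becomes
$$
t\mapsto m_j^{-1}\sum_{g\in\mathcal M_j}\mathbf 1\{\Phi(Z_{ig})\le t\}-t.
$$
Each of its FPC scores is an *additive score*
$$
T_j(h)=m_j^{-1}\sum_{g\in\mathcal M_j}h(Z_{ig}),\qquad h\in L^2(\Phi).
$$
Write $c(h)=\int zh(z)\,d\Phi(z)$ and $\bar\lambda_j=\int\lambda\,d\mu_j$.

**Proposition 2 (additive scores see one direction).** *Consider Model S with independent pairs, $F_i\sim N(0,\Sigma)$ and $\Sigma_{jj}=I_K$. Let $y_i$ equal $F_i^\top\theta$ plus independent noise of finite variance.*

*(a) For every $h$, $\operatorname{cov}\{F_i,T_j(h)\}=c(h)\Sigma_{\cdot j}\bar\lambda_j$.*

*(b) The best linear predictor of $y_i$ from all additive scores equals the best linear predictor from the $J$ set means.*

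*(c) Let $J=2$ and $\theta_2=0$, and suppose that $\Sigma_{12}\bar\lambda_2$ is not a multiple of $\bar\lambda_1$. Retain finitely many additive scores, including one from set 2 with $c(h)\ne0$. For almost every $\theta_1$, population least squares gives set 2 a nonzero coefficient vector.*

For linear prediction, the whole unweighted curve is thus worth exactly one number. Retaining more FPCs does not remove the spurious effect in (c), which persists if the curves are replaced by population curves. This does not contradict the theorems of [2], whose factors are defined at the level of curves. It shows that those factors differ from the ones that drive the genes.

### Example 2: The cost of discarding labels

The order $1/m$ in Theorem 3 is already the best possible when labels and loadings are known. Take one set in Model S with independent noise, standard normal factors and fixed loadings satisfying $\|\lambda_g\|^2\le1/2$. The posterior covariance of the factor is
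$$
\Big\{I+\sum_g\frac{\lambda_g\lambda_g^\top}{1-\|\lambda_g\|^2}\Big\}^{-1}\succeq\frac{I}{1+m}.
$$
The cost of discarding labels appears instead in the dependence on $K$.

**Proposition 3 (limits of recovery).** *In Model S with $K\ge2$, every loading law admits a unit vector $f$ such that $P_r(f)=P_r(-f)$ for all $r\le2K-2$. If the model is exchangeable and $\|\lambda\|\le1/2$, the laws of the $m$ genes given $f$ and given $-f$ are within total variation distance $3m\,4^{-K}$.*

Regularity in Model S therefore requires $R\ge2K-1$, so the count $2K+1$ is within two of optimal. In the second setting, no method recovers all unit factor vectors accurately unless $m$ is exponential in $K$.

## Discussion

Under a generic gene-level factor model, calibrated enrichment curves retain every factor of a pathway. This confirms the premise of [2] that the curve is more informative than its score. In the standardized Gaussian model, however, the additional information is invisible to linear functionals of the unweighted curve. TFA extracts it from products of curve moments. Nothing in Theorems 1–4 is specific to genes, so they also give factor analysis for repeated cross-sections whose units cannot be linked.

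Several limitations remain. The constants depend on high moments and on the distance from non-regular loading laws. They may be very large, and no numerical performance is claimed. When loadings are fixed and labels are available, PCA of the expression matrix is simpler. We assume disjoint sets and an accurate calibration, and Model S treats gene-wise standardization as exact. Finally, Proposition 2 concerns constant weights, whereas the recovery results allow any weights in (1).

## Supplementary materials

### Proof of Theorem 1

**Reduction to one example.** Work in $\mathcal S=\mathbb C[x_0,x]$, where $x=(x_1,\dots,x_K)$. A *form* is a homogeneous polynomial. Put $\tilde H_r(x_k)=x_0^rH_r(x_k/x_0)$, and define forms $h_r$ by
$$
\exp\{t\lambda^\top x-t^2x_0^2\lambda^\top\lambda/2\}=\sum_r\frac{t^r}{r!}h_r(\lambda;x_0,x).
$$
Then
$$
h_r(\lambda;x_0,x)=\sum_{|\beta|=r}\binom r\beta\lambda^\beta\prod_k\tilde H_{\beta_k}(x_k).\tag{10}
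$$
Let $V_r$ be the complex span of the products in (10). It is also the span of the forms $h_r(\lambda;\cdot)$ for $\lambda\in\mathbb C^K$.

Adding a linear combination of $1,P_1,\dots,P_{r-1}$ to each $P_r$ leaves the spans in (4) unchanged. In Model R we may therefore replace $P_r(f)$ by $Q_r(1,f)$, where $Q_r=E(\alpha x_0+\lambda^\top x)^r$. In Model S the Gaussian moment generating function gives $E\{H_r(Z)\mid\lambda,f\}=h_r(\lambda;1,f)$, so we may use $Q_r=Eh_r(\lambda;\cdot)$.

Treat the moments as free complex variables. Then $Q_r$ ranges over all forms of degree $r$ in Model R and over $V_r$ in Model S, independently for different $r$.

It suffices to find one tuple with $Q_r\in V_r$ such that $\mathcal A=\mathbb C[x_0,Q_1,\dots,Q_R]$ contains all forms of degree at least $d$. Indeed, the degree-$t$ part of $\mathcal A$ is spanned by the forms $x_0^{t-w(a)}Q^a$ with $w(a)\le t$. For each of $t=d,d+1$, some $N_t\times N_t$ minor of their coefficient matrix is then a nonzero polynomial in the moments. Wherever the product of these two minors is nonzero, (4) holds.

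**Case 1.** For $K=1$ take $Q_1=x_1$. For $K\ge2$, we show that for generic $Q\in V=\prod_rV_r$, the map $\Psi=(x_0,Q_1,\dots,Q_R)$ on $\mathbb C^{K+1}$ is injective and has injective derivative away from the origin.

We use the following dimension count. Suppose that a constructible family of configurations has dimension at most $D$, and that each configuration imposes one linear equation on each $Q_r$, depending algebraically on the configuration. Suppose that at least $D+1$ of these equations are always nontrivial. They involve different factors of $V$, so they are independent. Hence the tuples that satisfy all the equations of some configuration form a set of dimension at most $D+\dim V-(D+1)<\dim V$.

Choose a basis $\ell_1,\dots,\ell_K$ of $\mathbb C^K$ with $\ell_k^\top\ell_k=0$. In terms of the standard basis, the vectors $\mathbf e_1-\mathrm i\mathbf e_2$ and $\mathbf e_1+\mathrm i\mathbf e_k$ for $k\ge2$ will do. Then $h_r(\ell_k;x_0,x)=(\ell_k^\top x)^r$.

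A failure of injectivity is a point $[x_0:x:x']\in\mathbb P^{2K}$ with $x\ne x'$ and $Q_r(x_0,x)=Q_r(x_0,x')$ for all $r$. The count excludes the configurations for which all $2K+1$ equations are nontrivial. If equation $r$ is trivial, then
$$
(\ell_k^\top x)^r=(\ell_k^\top x')^r\qquad\text{for every }k.\tag{11}
$$
This leaves finitely many $x'$ for each $(x_0,x)$, so the remaining configurations form a set of dimension at most $K$. Because $x\ne x'$, (11) fails for $r=1$ and cannot hold for two consecutive values of $r$. At least $K+1$ equations are thus nontrivial, and the count applies again.

A failure of injectivity of the derivative is a point $([x_0:x],[v])\in\mathbb P^K\times\mathbb P^{K-1}$ with $\partial_vQ_r(x_0,x)=0$ for all $r$, where $\partial_v$ differentiates in $x$. We have
$$
\partial_vh_r(\lambda;x_0,x)=r(\lambda^\top v)\,h_{r-1}(\lambda;x_0,x).
$$
Equation $r$ is therefore nontrivial whenever $h_{r-1}(\cdot\,;x_0,x)$ is a nonzero polynomial in $\lambda$. If $x\ne0$, evaluation at the $\ell_k$ shows this for all $2K+1$ values of $r$, and the family has dimension $2K-1$. If $x=0$, it holds for the $K+1$ odd values of $r$, and the family has dimension $K-1$. The count excludes both families.

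Fix $Q$ with both properties. Injectivity gives $\Psi^{-1}(0)=\{0\}$. By the Nullstellensatz, the ideal $(x_0,Q_1,\dots,Q_R)$ contains all forms of sufficiently large degree. Induction on degree shows that $\mathcal S$ is a finitely generated module over $\mathbb C[z_0,\dots,z_R]$, acting through $\Psi$. So is $\mathcal S/\mathcal A$.

Let $\mathfrak m_z$ be the maximal ideal of a point $z\ne0$. The fiber $\Psi^{-1}(z)$ is either empty or a single point at which the derivative is injective. Hence $\mathfrak m_z\mathcal S$ is either $\mathcal S$ or the maximal ideal of that point. In both cases $\mathcal S=\mathbb C+\mathfrak m_z\mathcal S$, and so $\mathfrak m_z(\mathcal S/\mathcal A)=\mathcal S/\mathcal A$.

By Nakayama's lemma, some polynomial that is nonzero at $z$ annihilates $\mathcal S/\mathcal A$. The annihilator thus has no zero except possibly the origin, and so contains a power of $\mathfrak m_0$. It follows that $\mathcal S/\mathcal A$ is finite-dimensional. Being graded, it vanishes in all degrees from some $d_0(K)\ge2$ onward.

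**Case 2.** Partition $1,\dots,R$ into blocks of consecutive integers. Use one block of length four for each $b\le K$, and one block of length two for each ordered pair $(a,b)$ with $a\ne b$.

On the block $r,\dots,r+3$ for $b$, put $Q_{r+l}=\tilde H_{r+l}(x_b)$. On the block $r,r+1$ for $(a,b)$, put $Q_r=\tilde H_r(x_a)$ and $Q_{r+1}=x_b\tilde H_r(x_a)$.

Let $\mathcal U_b$ consist of the two middle forms of the block for $b$ and the first form of each block $(a,b)$. The recurrence
$$
x_b\tilde H_k(x_b)=\tilde H_{k+1}(x_b)+kx_0^2\tilde H_{k-1}(x_b)
$$
and the construction show that both $u$ and $x_bu$ lie in $\mathcal A$ for every $u\in\mathcal U_b$. The forms in $\mathcal U_b$ vanish together only at the origin. Indeed, consecutive Hermite polynomials have no common root, which forces $x_0=x_b=0$, and the remaining forms then force each $x_a=0$.

For each $b$, the algebra $\mathcal A$ contains a form in $(x_0,x_b)$ that is monic in $x_b$ and has degree at most $R$. Hence the monomials $x^\beta$ with all $\beta_b<R$ generate $\mathcal S$ as an $\mathcal A$-module. For any choices $u_b\in\mathcal U_b$ and any such monomial,
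$$
x^\beta\prod_bu_b^R=\prod_b(x_bu_b)^{\beta_b}u_b^{R-\beta_b}\in\mathcal A.
$$
Thus $\mathcal A$ contains the ideal of $\mathcal S$ generated by the forms $\prod_bu_b^R$. These have degree at most $KR^2$ and vanish together only at the origin.

Macaulay's bound[17] states that if forms of degree at most $\delta$ in $K+1$ variables vanish together only at the origin, their ideal contains all forms of degree greater than $(K+1)(\delta-1)$. Since $(K+1)KR^2=R^3/2$, the claim follows.

**Case 3.** Take
$$
Q=\big(x_1,\ \tilde H_2(x_2),\ \tilde H_3(x_2),\ x_2\tilde H_3(x_1),\ \tilde H_5(x_2)\big).
$$
Then $\mathcal A$ contains $\mathcal N=\mathbb C[x_0,x_1,x_2^2]$. Modulo $x_2^2-3x_0^2$, we have $\tilde H_5(x_2)/x_2\equiv-6x_0^4$. Hence $\mathcal A\supset x_2I$, where $I$ is the ideal of $\mathcal N$ generated by
$$
x_2^2-3x_0^2,\qquad x_1^3-3x_0^2x_1,\qquad x_0^4.
$$
The quotient $\mathcal N/I$ is spanned by the monomials $x_0^ax_1^b$ with $a\le3$ and $b\le2$, so it vanishes above degree five. Since $\mathcal S=\mathcal N\oplus x_2\mathcal N$, the algebra $\mathcal A$ contains all forms of degree at least seven.

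**Fixed loadings.** Let $v(\xi)$ list the nonconstant monomials of degree at most $R$ in one gene's parameters $\xi$. The ranges of the derivatives $Dv(\xi)$ together span the target space, because a nonconstant polynomial cannot have zero gradient on an open set.

Choose points one at a time, each enlarging this span. This shows that the moment map $m^{-1}\sum_gv(\xi_g)$ has surjective derivative somewhere once $m\ge\binom{K+R+1}{R}$. Its image then contains an open set. Its composition with the product of minors is therefore a nonzero polynomial, whose zero set has measure zero. ∎

### Proof of Theorem 2

(a) By (4), $G_t$ is the Gram matrix in $L^2(\pi)$ of a spanning family of $\mathcal P_t$. It therefore has rank $N_t$. The coordinates of $\psi\circ P$ and $\chi\circ P$ are orthonormal bases of $\mathcal P_d$ and $\mathcal P_{d+1}$.

For $h=v^\top\psi\circ P$, Pythagoras' theorem gives
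$$
v^\top Lv=\Big(\int h\,d\pi\Big)^2+\sum_k\operatorname{dist}_{L^2(\pi)}^2\big(h\cdot(\psi_k\circ P),\ \mathcal P_{d+1}\big).
$$
This vanishes exactly when $h$ is centered and $h\mathcal P_d\subset\mathcal P_{d+1}$ in $L^2(\pi)$.

Every affine $h$ satisfies the inclusion. Suppose that $h$ has degree $k\ge2$. Then $f_1^{d+2-k}\in\mathcal P_d$, and $hf_1^{d+2-k}$ has degree exactly $d+2$. By the assumption on $\pi$, this product cannot agree almost everywhere with an element of $\mathcal P_{d+1}$.

The null space of $L$ thus corresponds exactly to the centered affine functions. The coordinates of $B\phi_d\circ P$ form an orthonormal basis of this space, which is (7).

(b) For $t=d,d+1$, let $\mathcal V_t\subset\mathbb R^n$ be spanned by the vectors $(P(F_i)^a)_i$ with $w(a)\le t$. It has dimension $N_t$. It is also contained in the space of evaluations at the points $F_i'$ of polynomials of degree at most $t$, which has dimension at most $\binom{K'+t}{K'}$.

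Hence $K'=K$, the two spaces coincide, and evaluation at the $F_i'$ is injective on $\mathcal P_t$. Each coordinate of $F'$ therefore lies in $\mathcal V_d$ and multiplies $\mathcal V_d$ into $\mathcal V_{d+1}$. By the argument in (a), it is affine in $F$. Injectivity of evaluation makes the affine map invertible. ∎

### Proof of Theorem 3

**Step 1: one individual.** Let $u_{ij,a}$ be (5) computed from the true $Z_{ig}$. Let $s_{ij}$ be the vector of moments (3) at $F_{ij}$, and put $\bar s_{ij,r}=m_j^{-1}\sum_{g\in\mathcal M_j}Z_{ig}^r$.

Given $(F_i,y_i)$, the difference $\bar s_{ij}-s_{ij}$ has mean zero. Apply the Marcinkiewicz–Zygmund inequality conditionally within each class in (A1), and use (A2). Every fixed $L^k$ norm of this difference is then $O(m^{-1/2})$.

The statistics $u_{ij,a}$ and $\bar s_{ij}^a$ average the same products, without and with repeated genes respectively. Tuples with repetitions form a fraction $O(1/m)$ of all tuples. By Hölder's inequality, the two statistics differ by $O(1/m)$ in every $L^k$.

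Expanding $\bar s_{ij}^a$ about $s_{ij}$ now writes $u_{ij,a}-s_{ij}^a$ as a conditionally centered term of size $O(m^{-1/2})$ plus a remainder of size $O(1/m)$, in every $L^k$. Consequently, each of
$$
u_{ij,a}-s_{ij}^a,\qquad(u_{ij,a}-s_{ij}^a)y_i,\qquad u_{ij,a}u_{il,a'}-s_{ij}^as_{il}^{a'}\quad(j\ne l)\tag{12}
$$
has $L^k$ norms $O(m^{-1/2})$ and mean $O(1/m)$. In the exchangeable case the means are exactly zero, since every product involves distinct genes. In both cases the means are $O(\kappa/m)$.

**Step 2: averages.** Consider polynomially many averages, each of $n$ independent centered variables whose $L^k$ norms are at most $C_k\sigma$ for all $k$. Truncation at $\sigma n^{1/4}$, Bernstein's inequality and a union bound show that all of them are $O\{\sigma(\log n/n)^{1/2}\}$ with probability tending to one.

For the calibration error, telescoping the product in (5) gives
$$
|\hat u_{ij,a}-u_{ij,a}|\le4d\,T^{4d}m_j^{-1}\sum_{g\in\mathcal M_j}|\hat Z_{ig}-Z_{ig}|.
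$$
Combine these facts with (A5) and the Cauchy–Schwarz inequality. With probability tending to one, all averages of (12) with $\hat u$ in place of $u$ are at most $C\epsilon_n$ in absolute value, where
$$
\epsilon_n=\{\log n/(nm)\}^{1/2}+b_n\to0.
$$
The same argument, applied to squares, gives
$$
\max_{j,a}\frac1n\sum_i(\hat u_{ij,a}-s_{ij}^a)^2\le C(m^{-1}+\Delta_n^2).\tag{13}
$$

**Step 3: stability.** Let $\Pi$ be the set of laws on $\mathbb R^K$ with $\int\|f\|^{4d+2}d\pi\le C$ whose monomial Gram matrix of degree $d+2$ is at least $(c/2)I$. This set is weakly compact, and moments of order at most $4d$ are continuous on it. By the concentration bound in Step 2, it contains the empirical factor laws of all sets with probability tending to one.

As $\pi$ ranges over $\Pi$ and $P$ over the compact set in (A3), the inputs $(\int P^ad\pi)_{w(a)\le4d}$ form a compact set. By Theorem 2, at each such input the three eigenspaces used by TFA are separated from the rest of the spectrum, and each $D_t$ is positive definite. The three spectral projections are therefore smooth nearby.

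Choose a smooth local orthonormal basis $U_t$ for each of the first two eigenspaces, and use $W_t=(U_t^\top G_tU_t)^{-1/2}U_t^\top$. This changes $\psi$ and $\chi$ by orthogonal transformations, and changes $L$ by the corresponding conjugation. Choose a smooth orthonormal basis of the third eigenspace as well. It follows that the output of TFA is locally a smooth function of its input, up to an orthogonal factor on the left. A finite cover gives a uniform radius and a uniform Lipschitz constant.

Let $B_j$ be the output for the exact input $n^{-1}\sum_is_{ij}^a$. For a suitable choice of its orthogonal factor,
$$
\max_j\|B_j\|\le C,\qquad\max_j\|\hat B_j-B_j\|\le C\epsilon_n.\tag{14}
$$

**Step 4: conclusion.** By (7), $B_j\phi_d(s_{ij})=A_j(F_{ij}-\bar F_j)$ with $A_j$ of the stated form. Writing $\hat u_{ij}=(\hat u_{ij,a})_{w(a)\le d}$, the estimation error is
$$
\hat B_j\{\hat u_{ij}-\phi_d(s_{ij})\}+(\hat B_j-B_j)\phi_d(s_{ij}).
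$$
The result follows from (13), (14) and $\epsilon_n^2\le C(m^{-1}+\Delta_n^2)$. ∎

### Proof of Theorem 4

Let $A=\operatorname{diag}(A_j)$ and $\theta^\circ=A^{-\top}\theta$. Let $\Gamma^\circ$ be the sample covariance matrix of $AF_i$, and let $\gamma^\circ$ be the sample covariance of $AF_i$ with $y_i$. The diagonal blocks of $\Gamma^\circ$ are exactly $I_K$. Step 2 above and (14) give
$$
\|\hat\Gamma-\Gamma^\circ\|_{\max}+\|\hat\gamma-\gamma^\circ\|_\infty\le C\epsilon_n.\tag{15}
$$
This bound and those below hold with probability tending to one.

The residual $y_i-F_i^\top\theta$ is uncorrelated with $F_i$. The concentration bound in Step 2 therefore yields
$$
\|\gamma^\circ-\Gamma^\circ\theta^\circ\|_\infty+\|\Gamma^\circ-A\Sigma A^\top\|_{\max}\le C(\log n/n)^{1/2},
$$
and shows that all singular values of $A$ tend to one. Also $\|\theta\|\le C$, because $\theta^\top\Sigma\theta\le\operatorname{var}(y_i)$. Thus $\|\hat\gamma-\hat\Gamma\theta^\circ\|_\infty\le C\sqrt{J_0}\eta_n\le\omega$, and $\theta^\circ$ is feasible in (8).

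Put $v=\tilde\theta-\theta^\circ$. Minimality gives $\|v_{S^c}\|_1\le\|v_S\|_1$, so $\|v\|_1\le2\sqrt{KJ_0}\|v\|$. Feasibility of both vectors gives
$$
c\|v\|^2\le v^\top A\Sigma A^\top v\le2\omega\|v\|_1+C\eta_n\|v\|_1^2.
$$
Since $\tau$ is bounded, the hypotheses imply $J_0\eta_n\to0$. Hence $\|v\|\le C\sqrt{J_0}\omega=o(\tau)$. Each block of $\theta^\circ$ in $S$ has norm at least $2\tau$, and the other blocks vanish. Therefore $\hat S=S$.

If $J_0$ is bounded, the blocks indexed by $S$ involve boundedly many averages of (12). Chebyshev's inequality then replaces the union bound, and (14) and (15) hold on these blocks with $O_P\{(nm)^{-1/2}+b_n\}$ in place of $C\epsilon_n$. The eigenvalues of $\Gamma^\circ_{SS}$ are bounded away from zero, and $(\Gamma^\circ_{SS})^{-1}\gamma^\circ_S=A_S^{-\top}\hat\theta^{\rm or}$. This proves (9). ∎

### Proof of Proposition 1

The curves identify the positions of all genes in the sets, and hence the counts $k$. For one gene, $U=\Phi(Z)$ is uniform, and $k$ is conditionally binomial with parameters $q$ and $U$. Put $\hat U=(k+1)/(q+2)$. By symmetry we may restrict attention to $U\le1/2$.

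For $U\ge1/q$, we have $E\{(\hat U-U)^2\mid U\}\le2U/q$ and
$$
|\hat Z-Z|\le C\sqrt{\log q}\;|\hat U-U|/U.
$$
When $|\hat U-U|\le U/2$, the last bound follows from $(\Phi^{-1})'(u)\le C/\min(u,1-u)$. Otherwise it follows from $|\hat Z|+|Z|\le C\sqrt{\log q}$.

Integrating over $U\ge1/q$ contributes at most $C\log^2q/q$ to $E(\hat Z-Z)^2$. The range $U<1/q$ contributes at most $C\log q/q$. By Markov's inequality and a union bound, the maximum over $j$ in (A5) is $O_P\{(J/q)^{1/2}\log q\}$. Finally, $T=O_P\{\log^{1/2}(np)\}$. ∎

### Proof of Proposition 2

Write $h(z)=c_0+c(h)z+h_\perp(z)$, with $h_\perp$ orthogonal to $1$ and $z$ in $L^2(\Phi)$. Given the loadings, the factors and genes are jointly Gaussian and centered, and each gene is standard normal. If $W$ is any factor coordinate or gene, its conditional mean given $Z_{ig}$ and the loadings is linear in $Z_{ig}$. Hence $E\{Wh_\perp(Z_{ig})\}=0$.

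This proves (a). It also shows that $T_j(h_\perp)$ is uncorrelated with $y_i$ and with every set mean, which proves (b).

For (c), the coefficients of set 2 can vanish only if its scores are uncorrelated with the residual from regressing $y_i$ on the scores of set 1. This is a linear condition on $\theta_1$. Choose $\theta_1$ orthogonal to $\bar\lambda_1$ but not to $\Sigma_{12}\bar\lambda_2$. By (a), the scores of set 1 are then uncorrelated with $y_i$, while one score of set 2 is correlated with it. The condition fails for this $\theta_1$, so it defines a proper subspace.

Replacing the scores by their conditional means given $F_i$ preserves (a), and hence (c). ∎

### Proof of Proposition 3

The Hermite moment $Q_r(f)=Eh_r(\lambda;1,f)$ is odd in $f$ for odd $r$ and even for even $r$. By the Borsuk–Ulam theorem, the odd map $(Q_1,Q_3,\dots,Q_{2K-3})$ from the unit sphere of $\mathbb R^K$ to $\mathbb R^{K-1}$ has a zero $f$. The first $2K-2$ Hermite moments then agree at $f$ and $-f$, and so do the ordinary moments.

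Now let $\|\lambda\|\le1/2$. The density of one gene relative to the standard normal law has the $L^2(\Phi)$ expansion $\sum_rQ_r(f)H_r/r!$. Cramér's inequality $|H_r(t)|\le1.09\sqrt{r!}\,e^{t^2/4}$ ([18], 22.14.17) and the identity $h_r(\lambda;1,f)=\|\lambda\|^rH_r(\lambda^\top f/\|\lambda\|)$ give
$$
|Q_r(f)|\le1.09\,e^{1/4}\,2^{-r}\sqrt{r!}.
$$
By the Cauchy–Schwarz inequality, the total variation distance for one gene is at most
$$
\Big\{\sum_{r\ge2K-1,\ r\text{ odd}}Q_r(f)^2/r!\Big\}^{1/2}\le3\cdot4^{-K}.
$$
Total variation is subadditive over the $m$ conditionally independent genes. ∎
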